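\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Rm}{Rm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Riemannian conditional gradient sliding\\ for composite optimization problems}
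\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we accelerate the Riemannian conditional gradient method for the sum of a smooth and a nonsmooth function, both convex with respect to a general retraction. Chen and Fukuda proved the rate $\cO(1/k)$ for this problem, where $k$ counts gradient evaluations. In the same setting, we obtain the rate $\cO(1/k^2)$ by solving several linearized subproblems for each gradient. An $\epsilon$-optimal point is then found with $\cO(1/\sqrt{\epsilon})$ gradients instead of $\cO(1/\epsilon)$, while the number of subproblems remains $\cO(1/\epsilon)$. Neither order can be improved, even in Euclidean spaces. The method uses no projections or proximal mappings, and all its iterates are feasible. Finally, under quadratic growth with modulus $\mu$, we reduce the number of gradients to $\cO(\sqrt{L/\mu}\log(1/\epsilon))$, where $L$ is the smoothness constant.
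\end{abstract}

\section{Introduction}

The conditional gradient (CG) method of Frank and Wolfe~\cite{FW} accesses the feasible set only by minimizing linear functions over it. This makes it attractive when projections are expensive. For a smooth convex objective, it reaches accuracy $\epsilon$ after $\cO(1/\epsilon)$ iterations, each of which needs one gradient and one linear subproblem.

In high dimension, this number of subproblems is unavoidable~\cite{Jaggi,Lan}, but the number of gradients is not. The conditional gradient sliding method of Lan and Zhou~\cite{LZ} solves the projection steps of Nesterov's accelerated method~\cite{Nes83} approximately by CG iterations. It needs $\cO(1/\epsilon)$ subproblems and only $\cO(1/\sqrt\epsilon)$ gradients, which is optimal~\cite{NY}. Universal and adaptive versions were developed later~\cite{OS,Tak}, also in Euclidean spaces.

The CG method has also been extended to composite objectives $F=f+g$, where only $f$ is linearized~\cite{BLM}, and to geodesically convex problems on Riemannian manifolds~\cite{WS}. Chen and Fukuda~\cite{CF} combined the two extensions and allowed a general retraction $R$. Their main result~\cite[Theorem~4.4]{CF} concerns the case where $f$, $g$ and the compact feasible set are convex along retraction curves. It gives
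\[
F(x^k)-F(x^*)\le \frac{2L\Omega^2}{k},
\]
where $L$ is the smoothness constant of $f$ and $\Omega$ measures the size of the feasible set. They also proposed a momentum variant and left its analysis open. Faster rates are known for strongly convex feasible sets~\cite{Scieur}. For general feasible sets, we know of no Riemannian CG method that needs fewer than order $1/\epsilon$ gradients, even when $g=0$ and $R$ is the exponential map.

Acceleration on manifolds is better understood for other kinds of methods. The rate $\cO(1/k^2)$ is known for smooth geodesically convex problems without active constraints~\cite{KY,Zhou}. Constraints are treated in~\cite{MP,MRCP} on Hadamard manifolds, with projections and additional logarithmic factors. Accelerated schemes for composite problems, based on proximal subproblems, are studied in~\cite{HW,Feng}. The Euclidean sliding argument does not carry over directly, because the linearization $u\mapsto\ip{\grad f(y)}{R_y^{-1}(u)}$ is in general not convex. Moreover, if the gradient at $y$ is reused at a nearby point, the resulting error is of first order in the distance to $y$, whereas acceleration requires errors of second order.

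In this paper, we construct a sliding method in which these first-order errors cancel between consecutive iterations. In the setting of~\cite[Theorem~4.4]{CF}, it satisfies
\[
F(x^k)-F(x^*)=\cO\left(\frac{(1+\kappa)(L\Omega^2+\kappa\rho\Omega)}{k^2}\right)
\]
after $k+1$ gradients and $\cO(k^2)$ subproblems (Theorem~\ref{thm:main}). Here $\rho$ bounds the gradient of $f$, and $\kappa$ measures the nonlinearity of the geometry. The constant $\kappa$ is always finite and vanishes in the Euclidean case. The implied constant depends only on how much $R$ distorts lengths, and the only problem parameter that the method needs is $L$. If an upper bound on the constant in this rate is known, the number of subproblems can be made $\cO(L\Omega^2/\epsilon)$ for small $\epsilon$, with no geometric factor, as in~\cite{CF}. We also prove an accelerated linear rate under quadratic growth (Theorem~\ref{thm:growth}). Thus both deterministic complexity results of~\cite{LZ} for smooth objectives extend to composite problems with general retractions.

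The paper is organized as follows. Section~\ref{sec:prelim} collects the geometric notions and estimates that we need. Section~\ref{sec:method} describes the method, and Section~\ref{sec:analysis} analyzes it with diminishing and constant step sizes. Section~\ref{sec:conclusion} contains final remarks and open questions.

\section{Preliminaries}\label{sec:prelim}

We refer to~\cite{Boumal} for background. Let $\M$ be a finite-dimensional Riemannian manifold with distance $\dist$ and Levi-Civita connection $\nabla$. We omit base points from inner products and norms. Linear and multilinear maps carry the operator norm, and $A^\sharp$ is the adjoint of $A$. A retraction is a smooth map $R\colon T\M\to\M$ with $R_x(0)=x$ and $\D R_x(0)=\mathrm{id}$. For $\lambda\in[0,1]$, we write
\[
x\#_\lambda u:=R_x(\lambda R_x^{-1}(u)),
\]
and we call $\lambda\mapsto x\#_\lambda u$ the retraction curve from $x$ to $u$.

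\begin{definition}[\cite{CF}]
A set $\X$ is $R$-convex if it contains the retraction curve between any two of its points. A function $g\colon\X\to\mathbb R$ is $R$-convex if $g(x\#_\lambda u)\le(1-\lambda)g(x)+\lambda g(u)$ for all $x,u\in\X$ and $\lambda\in[0,1]$.
\end{definition}

As in~\cite[Assumption~2]{CF}, the inverse retraction is required to be smooth over the feasible set.

\begin{assumption}\label{as:set}
The set $\X\subseteq\M$ is compact and $R$-convex, and has more than one point. For some open set $\U\supseteq\X$, the map $(x,u)\mapsto R_x^{-1}(u)\in T_x\M$ is defined and smooth on $\U\times\U$, and $R_x(R_x^{-1}(u))=u$.
\end{assumption}

Each $R_x^{-1}$ is then a diffeomorphism from $\U$ onto an open subset of $T_x\M$. For $x,u\in\X$, we have $R_x^{-1}(x\#_\lambda u)=\lambda R_x^{-1}(u)$, because the set of $\lambda\in[0,1]$ for which this holds is open, closed, and contains $1$. We put
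\[
\Omega:=\max_{x,u\in\X}\norm{R_x^{-1}(u)}.
\]
Let $\sigma\ge1$ be such that, for all $x,u\in\X$, the length $\ell(x,u)$ of the retraction curve from $x$ to $u$ satisfies
\begin{equation}\label{eq:sigma}
\dist(x,u)\le\ell(x,u)\le\sigma\norm{R_x^{-1}(u)}\le\sigma^2\dist(x,u).
\end{equation}
Such a number exists by smoothness and compactness.

We next describe retraction steps in the chart $R_c^{-1}$. For $c,x,u\in\U$, define
\begin{align*}
J_c(x)&:=\D R_c^{-1}(x), & P_{c,u}(\xi)&:=\xi+J_c(R_c(\xi))\,R^{-1}_{R_c(\xi)}(u),\\
B_c(u)&:=\D P_{c,u}(0), & H_{x,u}(c)&:=\D^2(R_c^{-1}\circ R_x)(R_x^{-1}(u)),
\end{align*}
where $\xi\in R_c^{-1}(\U)$. The map $J_c(x)\colon T_x\M\to T_c\M$ is the inverse of the vector transport by differentiated retraction. The vector $P_{c,u}(\xi)\in T_c\M$ is the point of the chart at which a step from $R_c(\xi)$ toward $u$ is aimed. In particular, $P_{c,u}(0)=R_c^{-1}(u)$.

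\begin{definition}\label{def:kappa}
The nonlinearity constant $\kappa$ is the maximum of
\[
\norm{\D P_{c,u}(\xi)},\quad \Omega\norm{\D^2P_{c,u}(\xi)},\quad \Omega\norm{\nabla_cJ_c(x)},\quad \Omega\norm{\nabla_cB_c(u)},\quad \Omega^2\norm{\nabla_cH_{x,u}(c)}
\]
over all $c,x,u\in\X$, where $\xi=R_c^{-1}(x)$ and $\nabla_c$ is the covariant derivative in the variable $c$.
\end{definition}

These five functions are continuous on the compact set $\X^3$, so $\kappa<\infty$ follows from Assumption~\ref{as:set}. If $\M=\mathbb R^n$ and $R_x(\eta)=x+\eta$, then $\kappa=0$ and we can take $\sigma=1$. Multiplying the metric by a constant changes neither $\sigma$ nor $\kappa$, so we can normalize $\Omega=1$ in the proofs.

\begin{lemma}\label{lem:geo}
Suppose that $\Omega=1$. Let $c,x,u\in\X$, $\xi=R_c^{-1}(x)$ and $\lambda\in[0,1]$. Then
\begin{gather}
\norm{P_{c,u}(\xi)-R_c^{-1}(u)}\le\kappa\norm\xi,\qquad
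\norm{P_{c,u}(\xi)-R_c^{-1}(u)-B_c(u)\xi}\le\kappa\norm\xi^2,\label{eq:P}\\
\norm{R_c^{-1}(x\#_\lambda u)-(1-\lambda)\xi-\lambda P_{c,u}(\xi)}\le\sigma\kappa\lambda^2\norm{R_x^{-1}(u)}^2\norm\xi,\label{eq:step}\\
\norm{B_c(u)}\le\kappa\min\{1,\sigma\norm{R_c^{-1}(u)}\}.\label{eq:B}
\end{gather}
If $\Gamma$ is the parallel transport along a smooth curve in $\X$ of length $\ell$ from $x$ to $c$, then
\begin{equation}\label{eq:transport}
\norm{J_c(x)-\Gamma}\le\kappa\ell,\qquad \norm{B_c(u)\Gamma-\Gamma B_x(u)}\le\kappa\ell.
\end{equation}
\end{lemma}

\begin{proof}
The segment from $0$ to $\xi$ lies in $R_c^{-1}(\X)$, so Taylor's formula gives~\eqref{eq:P}. Since $J_x(x)=\mathrm{id}$, integrating the covariant derivatives along the curve gives~\eqref{eq:transport}.

We have $H_{x,u'}(x)=0$ for every $u'\in\X$, because $R_x^{-1}\circ R_x$ is the identity on $R_x^{-1}(\U)$. Integration along the retraction curve from $c$ to $x$ yields $\norm{H_{x,u'}(c)}\le\sigma\kappa\norm\xi$. Let $\eta=R_x^{-1}(u)$. The curve $t\mapsto R_c^{-1}(x\#_tu)$ starts at $\xi$ with velocity $P_{c,u}(\xi)-\xi$, and its second derivative is $H_{x,x\#_tu}(c)[\eta,\eta]$. This proves~\eqref{eq:step}.

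Finally, let $x'\to u$ in $\M$, and put $\xi'=R_u^{-1}(x')$ and $\eta'=R_{x'}^{-1}(u)$. Then
\[
0=R_u^{-1}(R_{x'}(\eta'))=\xi'+J_u(x')\eta'+o(\norm{\xi'})=P_{u,u}(\xi')+o(\norm{\xi'}).
\]
Hence $B_u(u)=0$. Now~\eqref{eq:B} follows from Definition~\ref{def:kappa} and from~\eqref{eq:transport}, applied to the retraction curve from $c$ to $u$.
\end{proof}

The next result is not needed for the convergence proofs. It shows that, in the standard geodesically convex setting, $\kappa$ hides no dependence on the dimension.

\begin{proposition}\label{prop:hadamard}
Let $\M$ be a Hadamard manifold with curvature tensor $\Rm$, and let $R=\Exp$. Suppose that $\Omega^{2+j}\norm{\nabla^j\Rm}\le K$ on $\X$ for $j=0,1,2$. Then we can take $\sigma=1$, and $\kappa$ is bounded by a function of $K$ alone.
\end{proposition}

\begin{proof}
The claim on $\sigma$ holds because geodesics are minimizing. Let $\Omega=1$, and call a quantity bounded if it is bounded in terms of $K$ alone. Put $A(x,u)=\Exp_x^{-1}(u)$. By the chain rule and the formula for the derivatives of an inverse map, each tensor in Definition~\ref{def:kappa} is a fixed finite sum of compositions of the tensors $\nabla^jA$, $j\le3$, and the maps $J_c(x)^{-1}$, evaluated at pairs of points of $\X$. The latter maps are bounded by Rauch's comparison theorem. It remains to bound $\nabla^jA$.

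Let $x(s)$ and $u(s)$ be geodesics of speed at most $1$ with $x(0),u(0)\in\X$. Let $\varphi(s,\cdot)\colon[0,1]\to\M$ be the geodesic from $x(s)$ to $u(s)$, and put $\dot\varphi=\partial_t\varphi$ and $Y_j=\nabla_s^{j-1}\partial_s\varphi$. Differentiating the Jacobi equation in $s$ and commuting derivatives, we obtain
\[
\nabla_t^2Y_j+\Rm(Y_j,\dot\varphi)\dot\varphi=Z_j .
\]
Here $Z_1=0$, and $Z_j$ is a fixed finite sum of compositions of $\nabla^i\Rm$, $i<j$, applied to $\dot\varphi$, $Y_l$ and $\nabla_tY_l$, $l<j$.

Set $s=0$, and suppose by induction that $Z_j$ is bounded. Since the curvature is nonpositive, $\norm{Y_j}''\ge-\norm{Z_j}$ wherever $Y_j\ne0$. Also, $\norm{Y_j}\le1$ at both endpoints, so $\norm{Y_j}\le1+\max_t\norm{Z_j}$. The equation then bounds $\nabla_t^2Y_j$, and hence $\nabla_tY_j$. This completes the induction for $j\le3$.

Now $A(x(s),u(s))=\dot\varphi(s,0)$, and $\nabla_s^j\dot\varphi$ differs from $\nabla_tY_j$ by terms of the same form as $Z_j$. Thus $\nabla^jA$ is bounded when its $j$ arguments equal the same unit vector. Polarization bounds its symmetric part, and the Ricci identity bounds the rest by induction on $j$.
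\end{proof}

For example, $\kappa$ is bounded in terms of $\Omega$ alone on the hyperbolic spaces of curvature $-1$ and on the positive definite matrices with the affine-invariant metric. Indeed, these spaces have $\nabla\Rm=0$ and sectional curvatures in $[-1,0]$.

\section{Riemannian conditional gradient sliding method}\label{sec:method}

We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\X}\ F(x):=f(x)+g(x)
\end{equation}
under Assumption~\ref{as:set} and the following conditions.

\begin{assumption}\label{as:fun}
The function $g\colon\X\to\mathbb R$ is lower semicontinuous and $R$-convex. The function $f\colon\U\to\mathbb R$ is continuously differentiable, and there is $L>0$ such that
\begin{equation}\label{eq:f}
0\le f(u)-f(x)-\ip{\grad f(x)}{R_x^{-1}(u)}\le\frac L2\norm{R_x^{-1}(u)}^2\qquad\forall x\in\X,\ u\in\U.
\end{equation}
\end{assumption}

The first inequality follows from the $R$-convexity of $f$, and the second is its $L$-smoothness. Both properties are assumed in~\cite[Theorem~4.4]{CF}, wherever the inverse retraction is defined. We do not require $g$ to be Lipschitz continuous or $f$ to be twice differentiable. We fix a solution $x^*$ of~\eqref{eq:prob} and define
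\[
\rho:=\max_{x\in\X}\norm{\grad f(x)},\qquad \Lambda:=(1+\kappa)(L\Omega^2+\kappa\rho\Omega).
\]

The method accesses $\X$ and $g$ only through the subproblem
\begin{equation}\label{eq:sub}
p(x,\eta)\in\arg\min_{u\in\X}\ \ip{\eta}{R_x^{-1}(u)}+g(u),\qquad x\in\X,\ \eta\in T_x\M.
\end{equation}
In this notation, the Riemannian generalized conditional gradient (RGCG) method of~\cite{CF} replaces $x$ by $x\#_\lambda p(x,\grad f(x))$. Its stationarity measure is
\[
\theta(x):=\min_{u\in\X}\ \ip{\grad f(x)}{R_x^{-1}(u)}+g(u)-g(x)\le0.
\]
Our method is Algorithm~\ref{alg}. Its parameters are integers $T_k\ge1$, step sizes $\gamma_k$, and a damping factor $\nu$, such that
\begin{equation}\label{eq:param}
0<\gamma_k\le\tfrac14,\qquad 0\le\gamma_k-\gamma_{k+1}\le\gamma_k^2,\qquad 0\le\nu\le\tfrac12.
\end{equation}

\begin{algorithm}[ht]
\caption{Riemannian conditional gradient sliding method}\label{alg}
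\textbf{Step 0. Initialization:}

\quad Take any $x^{-1}\in\X$. Set $x^0=y^0=p(x^{-1},\grad f(x^{-1}))$, $z^0=0\in T_{y^0}\M$ and $k=0$.

\textbf{Step 1. Compute the gradient:}

\quad Set $c=y^k$, $G=\grad f(c)$, $\gamma=\gamma_k$, $T=T_k$, and
\[
\beta=50L\gamma,\qquad h=\frac{2\gamma}{T},\qquad \alpha_i=\frac\gamma T+\frac{2\gamma(T-1-i)}{T^2}.
\]

\textbf{Step 2. Solve the subproblems:}

\quad Set $u_0=q_0=x^k$ and $d_0=0\in T_c\M$. For $i=0,\dots,T-1$, compute
\begin{align*}
p_i&=p\big(u_i,\,J_c(u_i)^\sharp(G+\beta d_i)\big), & u_{i+1}&=u_i\#_h\,p_i,\\
d_{i+1}&=d_i+\tfrac1T\big(R_c^{-1}(p_i)-z^k-d_i\big), & q_{i+1}&=q_i\#_{\alpha_i}\,p_i.
\end{align*}

\textbf{Step 3. Update the iterates:}

\quad With $e=z^k+\frac1T\sum_{i=0}^{T-1}d_i$, set
\[
x^{k+1}=x^k\#_{1/2}\,u_T,\qquad y^{k+1}=q_T,\qquad z^{k+1}=(1-\nu)\norm e\,\frac{J_{y^{k+1}}(c)e}{\norm{J_{y^{k+1}}(c)e}},
\]
\quad where $z^{k+1}=0$ if $e=0$. Increase $k$ by one and go to Step~1.
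\end{algorithm}

All step lengths lie in $[0,1]$, so every point generated belongs to $\X$. Apart from its subproblem, an inner step needs a fixed number of retractions and inverse retractions, and one application of $J_c(u_i)^\sharp$. This adjoint is also used in~\cite[Section~5]{CF}. Only a fixed number of points and vectors has to be stored.

The reuse of one gradient and the correction $\beta d_i$ follow the idea of Lan and Zhou~\cite{LZ}. The updates of $x^k$ and $y^k$ are designed for the manifold. Reusing $G$ at $u_i$ creates an error whose leading term is linear in $R_c^{-1}(u_i)$, so only the average of these vectors matters. The inner loop therefore travels twice the intended distance, and Step~3 returns halfway. This puts $x^{k+1}$ near the average of the points $u_i$. The weights $\alpha_i$ are chosen so that, to first order, $y^{k+1}$ is displaced from $x^{k+1}$ by the average displacement of the $u_i$ from $x^k$. With this choice, the linear errors form a telescoping sum.

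\section{Convergence analysis}\label{sec:analysis}

Throughout this section, Assumptions~\ref{as:set} and~\ref{as:fun} and the conditions~\eqref{eq:param} hold. The symbol $\cO(t)$ denotes a scalar or vector of norm at most $Ct$, where \emph{$C$ depends only on $\sigma$}. In the lemmas, in Proposition~\ref{prop:energy} and in all proofs, we rescale the metric so that $\Omega=1$. This replaces $L$ by $L\Omega^2$ and $\rho$ by $\rho\Omega$, and it changes neither the iterates nor $\Lambda$.

The coefficient of the linear error mentioned above is the vector field
\[
b(c):=B_c(x^*)^\sharp\grad f(c),\qquad c\in\X.
\]
We first show that it varies slowly.

\begin{lemma}\label{lem:b}
We have $\norm{b(c)}\le\sigma\kappa\rho\norm{R_c^{-1}(x^*)}$. If $\Gamma$ is the parallel transport along a smooth curve in $\X$ of length $\ell$ from $c$ to $c'$, then $\norm{b(c')-\Gamma b(c)}\le2\Lambda\ell$.
\end{lemma}

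\begin{proof}
The first claim follows from~\eqref{eq:B}. For the second, fix $y\in\X$, let $x\to y$ in $\X$, and put $\delta=\norm{R_y^{-1}(x)}$. For a unit vector $\eta\in T_x\M$, let $u=R_x(\delta\eta)$. When $\delta$ is small, $u\in\U$ and $R_x^{-1}(u)=\delta\eta$. The second derivative of $R_y^{-1}\circ R_x$ near the origin tends to zero as $x\to y$. Hence, uniformly in $\eta$,
\[
R_y^{-1}(u)=R_y^{-1}(x)+\delta J_y(x)\eta+o(\delta^2),\qquad \norm{R_y^{-1}(u)}\le(2+o(1))\delta.
\]
Applying~\eqref{eq:f} three times, we obtain
\begin{align*}
f(y)+\ip{\grad f(y)}{R_y^{-1}(x)}+\delta\ip{\grad f(x)}\eta
&\le f(x)+\delta\ip{\grad f(x)}\eta\le f(u)\\
&\le f(y)+\ip{\grad f(y)}{R_y^{-1}(u)}+(2L+o(1))\delta^2.
\end{align*}
Therefore $\norm{\grad f(x)-J_y(x)^\sharp\grad f(y)}\le(2L+o(1))\delta$.

Let $y(t)$ be the given curve and $\Gamma_t$ the parallel transport from $c$ to $y(t)$. By the last estimate and~\eqref{eq:transport}, the continuous function $\phi(t)=\Gamma_t^{-1}\grad f(y(t))$ satisfies
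\[
\limsup_{s\to t}\frac{\norm{\phi(s)-\phi(t)}}{|s-t|}\le(2L+\kappa\rho)\norm{\dot y(t)}\qquad\text{for every }t.
\]
The mean value inequality for Dini derivatives gives $\norm{\grad f(c')-\Gamma\grad f(c)}\le(2L+\kappa\rho)\ell$. By~\eqref{eq:B} and~\eqref{eq:transport}, we conclude that $\norm{b(c')-\Gamma b(c)}\le\kappa(2L+\kappa\rho)\ell+\kappa\rho\ell\le2\Lambda\ell$.
\end{proof}

For each $k$, define
\begin{gather*}
\Delta_k:=F(x^k)-F(x^*),\qquad a_k:=R_{y^k}^{-1}(x^*),\qquad \xi_k:=R_{y^k}^{-1}(x^k),\qquad r_k:=\xi_k+\gamma_kz^k,\\
V_k:=25L\gamma_k^2\norm{z^k-a_k}^2+2L\norm{r_k}^2+\gamma_k\ip{b(y^k)}{\xi_k}.
\end{gather*}
Our Lyapunov function is $\Delta_k+V_k$.

We now fix an iteration $k$ and use the notation of Algorithm~\ref{alg}. We drop the index $k$, mark the index $k+1$ by a prime, and write $b=b(c)$ and $b'=b(y')$. For $u\in\X$, let $\hat u:=R_c^{-1}(u)$, so that $\hat x=\xi$. Let $\avg$ denote the average over $i=0,\dots,T-1$, and put
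\begin{gather*}
v_i:=\hat p_i,\qquad \bar v:=\avg v_i,\qquad \tilde v:=\frac2{T^2}\sum_{i=0}^{T-1}(T-1-i)v_i,\\
D:=\avg\norm{d_i}^2+\norm{d_T}^2,\qquad N:=\norm r^2+\gamma^2(D+\norm z^2).
\end{gather*}
Remainders will be measured by the number $w>0$ given by
\[
w^2:=\avg(\norm{\hat u_i}^2+\norm{\hat q_i}^2)+\norm\xi^2+\norm{\hat u_T}^2+\norm{\hat q_T}^2+\gamma^2(\norm z^2+\norm a^2+D+T^{-2}).
\]
For Theorem~\ref{thm:main}, we only need the bound $w=\cO(\gamma)$ proved below. The precise form of $w$ matters for Theorem~\ref{thm:growth}.

\begin{lemma}\label{lem:filter}
The vectors $z$, $z+d_i$ and $e$ have norm at most $1$. Moreover,
\begin{gather}
\frac1T\sum_{j<i}v_j=\frac iTz+\frac1T\sum_{j<i}d_j+d_i\qquad(0\le i\le T),\label{eq:partial}\\
\norm{\bar v-z}^2\le2D,\qquad \norm{\tilde v-e}\le T^{-1}+3\sqrt D.\label{eq:filter}
\end{gather}
In particular, $\gamma e$, $\gamma\bar v$ and $\gamma\tilde v$ are $\cO(w)$.
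\end{lemma}

\begin{proof}
We have $z+d_{i+1}=(1-1/T)(z+d_i)+v_i/T$ and $\norm{v_i}\le1$. Also, $e=\avg(z+d_i)$ and $\norm{z'}\le\norm e$. The first claim follows by induction on $k$ and $i$.

Summing $v_j=z+d_j+T(d_{j+1}-d_j)$ gives~\eqref{eq:partial}. The case $i=T$ reads $\bar v-z=\avg d_i+d_T$, which implies the first inequality in~\eqref{eq:filter}. The average of the left side of~\eqref{eq:partial} over $i<T$ is $\tilde v/2$. Hence
\[
\tilde v-e=-\frac zT+\frac1T\sum_{j=0}^{T-1}\Big(1+\frac{2(T-1-j)}T\Big)d_j,
\]
and the second inequality follows. The last claim follows from~\eqref{eq:filter} and $\norm{e-z}\le\sqrt D$.
\end{proof}

The next lemma locates the iterates in the chart at $c$.

\begin{lemma}\label{lem:pos}
The following statements hold.
\begin{itemize}
\item[(1)] $w=\cO(\gamma)$, $\hat x'=\cO(w)$, and $\hat x'=\frac12(\xi+\hat u_T)+\cO(\kappa\gamma w^2)$.
\item[(2)] Up to errors $\cO((1+\kappa)\gamma w)$,
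\[
\avg\hat u_i=\xi+\gamma\tilde v,\qquad \hat x'=\xi+\gamma\bar v,\qquad \hat y'=\xi+\gamma(\bar v+\tilde v).
\]
\item[(3)] If $(1+\kappa)\gamma$ is below a positive threshold depending only on $\sigma$, then
\[
w^2=\cO(N+\gamma^2\norm a^2+\gamma^2T^{-2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) We have $Th=2\gamma$ and $\sum_{i<T}\alpha_i\le2\gamma$. By~\eqref{eq:sigma}, all the points $u_i$, $q_i$, $x'$ and $y'$ lie within distance $\cO(\gamma)$ of $x$. For $k\ge1$, the same fact for the previous iteration gives $\dist(c,x)=\cO(\gamma_{k-1})=\cO(\gamma)$, and for $k=0$ we have $c=x$. Together with Lemma~\ref{lem:filter}, this proves $w=\cO(\gamma)$.

By~\eqref{eq:sigma} and the triangle inequality through $c$, we have $R_x^{-1}(u_T)=\cO(w)$, and then $\hat x'=\cO(w)$. Apply~\eqref{eq:step} to $x$ and $u_T$, with $\lambda=1$ and with $\lambda=1/2$. This gives
\[
\hat u_T=P_{c,u_T}(\xi)+\cO(\kappa w^3),\qquad \hat x'=\tfrac12\big(\xi+P_{c,u_T}(\xi)\big)+\cO(\kappa w^3),
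\]
which proves the last claim.

(2) By~\eqref{eq:P} and~\eqref{eq:step}, we have $\hat u_{i+1}=\hat u_i+hv_i+\cO((1+\kappa)h\norm{\hat u_i})$. The same holds for $\hat q_i$, with $\alpha_i\le3\gamma/T$ in place of $h$. Since $\avg\norm{\hat u_i}\le w$ and $\avg\norm{\hat q_i}\le w$, summation yields, for $0\le i\le T$,
\begin{equation}\label{eq:pos}
\hat u_i=\xi+h\sum_{j<i}v_j+\cO((1+\kappa)\gamma w),\qquad
\hat q_i=\xi+\sum_{j<i}\alpha_jv_j+\cO((1+\kappa)\gamma w).
\end{equation}
The three formulas follow from~\eqref{eq:pos}, part~(1), and the definitions of $h$ and $\alpha_j$.

(3) By~\eqref{eq:partial}, we have $\norm{\sum_{j<i}v_j}\le T(\norm z+\sqrt D+\norm{d_i})$. Define $\alpha_T$ by the formula in Step~1, so that $|\alpha_T|\le\gamma/T$. Summation by parts gives
\[
\sum_{j<i}\alpha_jv_j=\alpha_i\sum_{j<i}v_j+\frac{2\gamma}{T^2}\sum_{l=1}^i\sum_{j<l}v_j.
\]
Thus $h\sum_{j<i}v_j$ and $\sum_{j<i}\alpha_jv_j$ are both $\cO(\gamma(\norm z+\sqrt D+\norm{d_i}))$. Also, $\norm\xi\le\norm r+\gamma\norm z$. Substituting~\eqref{eq:pos} into the definition of $w$, we obtain
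\[
w^2=\cO(N+\gamma^2\norm a^2+\gamma^2T^{-2})+\cO((1+\kappa)^2\gamma^2w^2).
\]
The last term is at most $w^2/2$ when $(1+\kappa)\gamma$ is small enough.
\end{proof}

We will repeatedly use two facts. First, Lemma~\ref{lem:b} gives
\begin{equation}\label{eq:bsmall}
\gamma\norm b=\cO(\kappa\rho w).
\end{equation}
Second, for vectors $\eta_1$ and $\eta_2$ that are both $\cO(w)$,
\begin{equation}\label{eq:squares}
\eta_1-\eta_2=\cO((1+\kappa)\gamma w)\quad\Longrightarrow\quad L\norm{\eta_1}^2=L\norm{\eta_2}^2+\cO(\Lambda\gamma w^2).
\end{equation}
We can now estimate the progress of one iteration.

\begin{lemma}\label{lem:descent}
We have
\begin{align*}
\Delta'\le{}&\Big(1-\frac{3\gamma}4\Big)\Delta+\gamma\ip b{\xi+\gamma\tilde v}+25L\gamma^2\big(\norm{z-a}^2-\norm{e-a}^2\big)\\
&+L\norm r^2-23L\gamma^2D+\frac{100L\gamma^2}T+\cO(\Lambda\gamma w^2).
\end{align*}
\end{lemma}

\begin{proof}
Define the model $\Phi(u):=f(c)+\ip G{\hat u}+g(u)-F(x^*)$. By~\eqref{eq:f},
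\begin{equation}\label{eq:model}
\Phi(x^*)\le0,\qquad \Phi(x)\le\Delta,\qquad \Delta'\le\Phi(x')+\frac L2\norm{\hat x'}^2.
\end{equation}
From~\eqref{eq:step} and the $R$-convexity of $g$, we obtain
\[
\Phi(u_{i+1})\le(1-h)\Phi(u_i)+h\big(f(c)+\ip G{P_{c,p_i}(\hat u_i)}+g(p_i)-F(x^*)\big)+\cO(\kappa\rho h^2\norm{\hat u_i}).
\]
The point $p_i$ minimizes $u\mapsto\ip{G+\beta d_i}{P_{c,u}(\hat u_i)}+g(u)$ over $\X$, because this function differs from the objective of its subproblem by a constant. Comparing $p_i$ with $x^*$ and using~\eqref{eq:P}, we get
\begin{align*}
\ip G{P_{c,p_i}(\hat u_i)}+g(p_i)
&\le\ip G{P_{c,x^*}(\hat u_i)}+g(x^*)+\beta\ip{d_i}{P_{c,x^*}(\hat u_i)-P_{c,p_i}(\hat u_i)}\\
&\le\ip Ga+g(x^*)+\ip b{\hat u_i}+\beta\ip{d_i}{a-v_i}+\kappa\rho\norm{\hat u_i}^2+2\kappa\beta\norm{d_i}\norm{\hat u_i}.
\end{align*}
Since $\Phi(x^*)\le0$, it follows that
\begin{equation}\label{eq:inner}
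\Phi(u_{i+1})\le(1-h)\Phi(u_i)+h\big(\ip b{\hat u_i}+\beta\ip{d_i}{a-v_i}+\delta_i\big),
\end{equation}
where $0\le\delta_i=\cO(\kappa\rho h\norm{\hat u_i}+\kappa\rho\norm{\hat u_i}^2+\kappa L\gamma\norm{d_i}\norm{\hat u_i})$. The bound $h\le2w$ and the Cauchy--Schwarz inequality give $\avg\delta_i=\cO(\Lambda w^2)$.

By Lemma~\ref{lem:filter}, $\norm{v_i-z-d_i}\le2$. Expanding $\norm{d_{i+1}}^2$ therefore yields
\[
\beta\gamma\norm{d_{i+1}}^2\le\beta\gamma\norm{d_i}^2+h\beta\ip{d_i}{v_i-z-d_i}+\frac{2h\beta}T.
\]
Put $\Psi_i:=\Phi(u_i)+\beta\gamma\norm{d_i}^2$ and $m_i:=\ip b{\hat u_i}+\beta\ip{d_i}{a-z-d_i}$. Adding the last inequality to~\eqref{eq:inner}, we obtain
\[
\Psi_{i+1}\le(1-h)\Psi_i+h\Big(m_i+\delta_i+\beta\gamma\norm{d_i}^2+\frac{2\beta}T\Big).
\]
We unroll this recursion. The weights $(1-h)^{T-1-i}$ lie in $[1-2\gamma,1]$, and $\gamma\avg|m_i|=\cO(\Lambda w^2)$ by~\eqref{eq:bsmall}. Thus replacing the weights of the terms $m_i$ by $1$ costs $\cO(\Lambda\gamma w^2)$. Since also $\beta\gamma\avg\norm{d_i}^2\le50Lw^2$, we find
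\begin{equation}\label{eq:unroll}
\Phi(u_T)+\beta\gamma\norm{d_T}^2\le(1-h)^T\Phi(x)+2\gamma\avg m_i+\frac{4\beta\gamma}T+\cO(\Lambda\gamma w^2).
\end{equation}
Now $\avg d_i=e-z$, so $\norm{e-z}^2\le\avg\norm{d_i}^2$. The identity $2\ip{e-z}{a-z}=\norm{z-a}^2-\norm{e-a}^2+\norm{e-z}^2$ then gives
\[
\avg m_i\le\ip b{\avg\hat u_i}+\frac\beta2\big(\norm{z-a}^2-\norm{e-a}^2-\avg\norm{d_i}^2\big).
\]

By Lemma~\ref{lem:pos}(1) and the $R$-convexity of $g$, we have $\Phi(x')\le\frac12(\Phi(x)+\Phi(u_T))+\cO(\Lambda\gamma w^2)$. Moreover, $0\le\frac12(1+(1-h)^T)\le1-\gamma+\gamma^2\le1-3\gamma/4$. Combining these facts with~\eqref{eq:unroll}, $\Phi(x)\le\Delta$ and $\Delta\ge0$, we arrive at
\[
\Phi(x')\le\Big(1-\frac{3\gamma}4\Big)\Delta+\gamma\ip b{\avg\hat u_i}+25L\gamma^2\big(\norm{z-a}^2-\norm{e-a}^2-D\big)+\frac{100L\gamma^2}T+\cO(\Lambda\gamma w^2).
\]
By Lemma~\ref{lem:pos}(2) and~\eqref{eq:bsmall}, replacing $\avg\hat u_i$ by $\xi+\gamma\tilde v$ costs $\cO(\Lambda\gamma w^2)$. Finally, Lemma~\ref{lem:pos}, \eqref{eq:squares} and~\eqref{eq:filter} give
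\[
\frac L2\norm{\hat x'}^2=\frac L2\norm{r+\gamma(\bar v-z)}^2+\cO(\Lambda\gamma w^2)\le L\norm r^2+2L\gamma^2D+\cO(\Lambda\gamma w^2).
\]
The last inequality in~\eqref{eq:model} completes the proof.
\end{proof}

The term $\gamma\ip b{\xi+\gamma\tilde v}$ can be of order $\gamma^2$, so estimating it by its absolute value would only give the rate $\cO(1/k)$. The following proposition shows that it telescopes.

\begin{proposition}\label{prop:energy}
We have $V=\cO(\Lambda w^2)$ and
\[
\Delta'+V'\le\Big(1-\frac{3\gamma}4\Big)\Delta+V-\frac{\nu L}3N+25\nu L\gamma^2\norm a^2+\frac{122L\gamma^2}T+\cO(\Lambda\gamma w^2).
\]
\end{proposition}

\begin{proof}
The bound on $V$ follows from~\eqref{eq:bsmall} and the definition of $w$.

Let $\Gamma$ be the parallel transport along the retraction curve from $c$ to $y'=q_T$. This curve has length $\cO(w)$, so $J:=J_{y'}(c)$ satisfies $\norm{J-\Gamma}=\cO(\kappa w)$. Put $\zeta:=R_{y'}^{-1}(c)$. By~\eqref{eq:sigma} and $\norm{z'}\le\norm e$, the vectors $\zeta$, $\xi'$, $\gamma a'$ and $\gamma z'$ are all $\cO(w)$. We claim that
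\begin{equation}\label{eq:change}
\begin{aligned}
b'&=\Gamma b+\cO(\Lambda w), &\qquad z'&=(1-\nu)\Gamma e+\cO(\kappa w),\\
a'&=\Gamma a+\cO((1+\kappa)w), & \xi'&=-\gamma\Gamma\tilde v+\cO((1+\kappa)\gamma w).
\end{aligned}
\end{equation}
The formula for $b'$ is Lemma~\ref{lem:b}. The formula for $z'$ holds because rescaling $Je$ to the length $\norm{\Gamma e}$ moves it by at most $\norm{Je-\Gamma e}$. For the other two, note that $P_{y',u}(\zeta)=\zeta+J\hat u$ for every $u\in\X$. Taking $u=x^*$ and using~\eqref{eq:P} at the base point $y'$ gives the formula for $a'$. For $u\in\{x',y'\}$, inequality~\eqref{eq:step} at the base point $y'$, with $\lambda=1$, gives
\[
R_{y'}^{-1}(u)=\zeta+J\hat u+\cO(\kappa w^3)=\zeta+\Gamma\hat u+\cO(\kappa w^2).
\]
Subtracting these two equations yields $\xi'=\Gamma(\hat x'-\hat y')+\cO(\kappa w^2)$. Lemma~\ref{lem:pos} now gives the formula for $\xi'$.

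We estimate the three terms of $V'$. By~\eqref{eq:change}, \eqref{eq:bsmall} and $0\le\gamma-\gamma'\le\gamma^2$,
\begin{equation}\label{eq:V1}
\gamma'\ip{b'}{\xi'}=\gamma\ip{\Gamma b}{\xi'}+\cO(\Lambda\gamma w^2)=-\gamma^2\ip b{\tilde v}+\cO(\Lambda\gamma w^2).
\end{equation}
Next, $\norm{(1-\nu)e-a}^2=(1-\nu)\norm{e-a}^2+\nu\norm a^2-\nu(1-\nu)\norm e^2$. Thus~\eqref{eq:change} and~\eqref{eq:squares} imply
\begin{equation}\label{eq:V2}
25L(\gamma')^2\norm{z'-a'}^2\le25L\gamma^2\big(\norm{e-a}^2+\nu\norm a^2-\nu(1-\nu)\norm e^2\big)+\cO(\Lambda\gamma w^2).
\end{equation}
Finally, $r'=\gamma\Gamma((1-\nu)e-\tilde v)+\cO((1+\kappa)\gamma w)$. By~\eqref{eq:filter}, $\norm{(1-\nu)e-\tilde v}\le T^{-1}+3\sqrt D+\nu\norm e$. The Cauchy--Schwarz inequality and~\eqref{eq:squares} give
\begin{equation}\label{eq:V3}
2L\norm{r'}^2\le22L\gamma^2\big(T^{-2}+D+\nu^2\norm e^2\big)+\cO(\Lambda\gamma w^2).
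\end{equation}

We add~\eqref{eq:V1}--\eqref{eq:V3} to Lemma~\ref{lem:descent}. The terms containing $\ip b{\tilde v}$ and $\norm{e-a}^2$ cancel, and we obtain
\begin{align*}
\Delta'+V'\le{}&\Big(1-\frac{3\gamma}4\Big)\Delta+V-L\big(\norm r^2+\gamma^2D+\nu(25-47\nu)\gamma^2\norm e^2\big)\\
&+25\nu L\gamma^2\norm a^2+\frac{122L\gamma^2}T+\cO(\Lambda\gamma w^2).
\end{align*}
Since $25-47\nu\ge1$ and $\norm z^2\le2\norm e^2+2D$, the expression multiplied by $-L$ is at least $\nu N/3$.
\end{proof}

\subsection{Analysis with the diminishing step size}

We now state the main result. The parameter $\tau$ controls the number of subproblems per gradient. The choice $\tau=1$ requires no knowledge of $\Omega$, $\rho$, $\sigma$ or $\kappa$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:set} and~\ref{as:fun} hold, and let $\tau\in(0,1]$. Let $\{x^k\}$ be generated by Algorithm~\ref{alg} with
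\[
\gamma_k=\frac4{k+16},\qquad T_k=\lceil\tau(k+16)\rceil,\qquad \nu=0.
\]
There is a constant $C_\sigma\ge1$, depending only on $\sigma$, such that
\[
F(x^k)-F(x^*)\le\frac{C_\sigma\Lambda+1952\,L\Omega^2/\tau}{(k+13)^2}\qquad\text{for all }k\ge0.
\]
Computing $x^k$ takes $k+1$ gradients and at most $1+k+\tau k(k+31)/2$ subproblems.
\end{theorem}

\begin{proof}
The conditions~\eqref{eq:param} hold. Put $E_k:=\Delta_k+V_k$ and $n:=k+16$. Since $w=\cO(\gamma_k)$, Proposition~\ref{prop:energy} gives $V_k=\cO(\Lambda/n^2)$ and
\[
E_{k+1}\le\Big(1-\frac3n\Big)E_k+\frac3nV_k+\frac{1952L}{\tau n^3}+\cO\Big(\frac\Lambda{n^3}\Big)\le\Big(1-\frac3n\Big)E_k+\frac A{n^3},
\]
where $A=1952L/\tau+C\Lambda$ and $C>0$ depends only on $\sigma$. Multiplying by $n(n-1)(n-2)$, we obtain
\[
n(n-1)(n-2)E_{k+1}\le(n-1)(n-2)(n-3)E_k+A.
\]
Hence $(k+15)(k+14)(k+13)E_k\le2730E_0+kA$.

By~\eqref{eq:f} and the definition of $x^0$,
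\[
F(x^0)\le f(x^{-1})+\ip{\grad f(x^{-1})}{R_{x^{-1}}^{-1}(x^*)}+g(x^*)+\frac L2\le F(x^*)+\frac L2.
\]
Since $\xi_0=z^0=0$, it follows that $E_0\le L/2+25L/16\le3L$. Therefore
\[
\Delta_k=E_k-V_k\le\frac{8190L+kA}{(k+13)^3}+\cO\Big(\frac\Lambda{(k+16)^2}\Big),
\]
which proves the rate because $L\le\Lambda$. The number of subproblems is $1+\sum_{j<k}T_j$, and $T_j\le1+\tau(j+16)$.
\end{proof}

\begin{corollary}\label{cor:complexity}
In the setting of Theorem~\ref{thm:main}, let $0<\epsilon\le L\Omega^2$.
\begin{itemize}
\item[(1)] With $\tau=1$, a point $x\in\X$ with $F(x)-F(x^*)\le\epsilon$ is found with $\cO(\sqrt{\Lambda/\epsilon})$ gradients and $\cO(\Lambda/\epsilon)$ subproblems.
\item[(2)] If $\bar\Lambda\ge C_\sigma\Lambda$ and $\tau=L\Omega^2/\bar\Lambda$, such a point is found with
\[
\cO\Big(\sqrt{\bar\Lambda/\epsilon}\Big)\ \text{gradients}\qquad\text{and}\qquad \cO\Big(L\Omega^2/\epsilon+\sqrt{\bar\Lambda/\epsilon}\Big)\ \text{subproblems},
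\]
where the implied constants are absolute.
\item[(3)] Let $\tau=1$ and $k\ge1$. Let $\bar x^0=x^k,\bar x^1,\dots,\bar x^k$ be RGCG iterates with the step size $\lambda=k^{-3/2}$. Then $\min_{j<k}(-\theta(\bar x^j))=\cO(\Lambda k^{-3/2})$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (1) is immediate from Theorem~\ref{thm:main}. In part~(2), the error is at most $1953\bar\Lambda/(k+13)^2$. So $k=\lceil45\sqrt{\bar\Lambda/\epsilon}\,\rceil$ suffices, and $\tau k^2\le46^2L\Omega^2/\epsilon$.

For part (3), inequality~\eqref{eq:f} and the $R$-convexity of $g$ give $F(\bar x^{j+1})\le F(\bar x^j)+\lambda\theta(\bar x^j)+L\Omega^2\lambda^2/2$, as in~\cite[Lemma~4.1]{CF}. Summing over $j<k$, we obtain
\[
\min_{j<k}(-\theta(\bar x^j))\le\frac{\Delta_k}{k\lambda}+\frac{L\Omega^2\lambda}2=\cO(\Lambda k^{-3/2}).\qedhere
\]
\end{proof}

Part~(3) uses the two-phase idea of~\cite{Nes12}. In terms of gradients, it improves the bound $\cO(1/k)$ on the stationarity measure in~\cite[Theorem~4.4]{CF}, although it spends $\cO(k^2)$ subproblems.

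\begin{remark}
The exponents of $\epsilon$ in parts (1) and (2) are optimal among dimension-independent bounds. Our setting contains the Euclidean one, where $\Lambda=L\Omega^2$. There, in sufficiently high dimension, a deterministic first-order method needs a constant multiple of $\sqrt{L\Omega^2/\epsilon}$ oracle calls in the worst case~\cite{NY}. Likewise, a method whose output is a convex combination of its initial point and of subproblem solutions needs a constant multiple of $L\Omega^2/\epsilon$ subproblems~\cite{Jaggi,Lan}.
\end{remark}

\subsection{Analysis with the constant step size}

We obtain a linear rate under the following additional condition.

\begin{assumption}\label{as:growth}
There is $\mu\in(0,L]$ such that $F(x)-F(x^*)\ge\frac\mu2\dist^2(x,x^*)$ for all $x\in\X$.
\end{assumption}

Here we take $\nu>0$. The use of extra damping to offset metric distortion is known from unconstrained Riemannian acceleration~\cite{AOBL,KY}. Put $\chi:=\Lambda/(L\Omega^2)\ge1+\kappa$, which equals $1$ in the Euclidean case.

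\begin{theorem}\label{thm:growth}
Suppose that Assumptions~\ref{as:set}--\ref{as:growth} hold. There are constants $c_0,C_0>0$, depending only on $\sigma$, such that Algorithm~\ref{alg} with
\[
\gamma_k=\gamma:=\frac{c_0}\chi\sqrt{\frac\mu L},\qquad T_k=\big\lceil\gamma(1-\gamma/4)^{-k}\big\rceil,\qquad \nu=C_0\chi\gamma
\]
satisfies
\[
F(x^k)-F(x^*)\le984\,L\Omega^2(1-\gamma/4)^k\qquad\text{for all }k\ge0.
\]
Consequently, an accuracy $\epsilon\in(0,L\Omega^2]$ is reached with $K=\cO\big(\chi\sqrt{L/\mu}\,\log(2L\Omega^2/\epsilon)\big)$ gradients and $K+\cO(L\Omega^2/\epsilon)$ subproblems.
\end{theorem}

\begin{proof}
The normalization $\Omega=1$ does not change $\mu/L$ or $\chi$. We first choose $C_0$, and then take $c_0$ small enough in terms of $\sigma$. Since $(1+\kappa)\gamma\le c_0$ and $\nu\le C_0c_0$, both~\eqref{eq:param} and Lemma~\ref{lem:pos}(3) will apply. With $E=\Delta+V$, Proposition~\ref{prop:energy} then gives
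\begin{align*}
E'\le{}&\Big(1-\frac\gamma2\Big)E-\frac\gamma4\Delta-\frac{\nu L}3N+25\nu L\gamma^2\norm a^2+\frac{122L\gamma^2}T\\
&+C_1\Lambda\gamma\big(N+\gamma^2\norm a^2+\gamma^2T^{-2}\big),
\end{align*}
where $C_1$ depends only on $\sigma$, and in particular not on $\nu$. We choose $C_0=6C_1$, so that $C_1\Lambda\gamma=\nu L/6$. Thus
\begin{equation}\label{eq:growth}
E'\le\Big(1-\frac\gamma2\Big)E-\frac\gamma4\Delta-\frac{\nu L}6N+26\nu L\gamma^2\norm a^2+\frac{123L\gamma^2}T.
\end{equation}
By~\eqref{eq:sigma} and Assumption~\ref{as:growth},
\begin{equation}\label{eq:a}
\norm a\le\sigma\dist(x,x^*)+\sigma\dist(c,x)\le\sigma\sqrt{2\Delta/\mu}+\sigma^2\norm\xi.
\end{equation}
Since $\norm\xi^2\le2N$, we get $\norm a^2=\cO(\Delta/\mu+N)$. Also, $\nu L\gamma/\mu\le C_0c_0^2$ and $\gamma^2\le c_0^2$. Hence
\[
26\nu L\gamma^2\norm a^2=\cO\big(c_0^2(\gamma\Delta+\nu LN)\big).
\]
For small $c_0$, this is at most $\gamma\Delta/4+\nu LN/6$. By~\eqref{eq:growth} and the choice of $T_k$,
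\[
E_{k+1}\le(1-\gamma/2)E_k+123L\gamma(1-\gamma/4)^k.
\]
As in the proof of Theorem~\ref{thm:main}, we have $E_0\le3L$. Induction gives $E_k\le492L(1-\gamma/4)^k$.

It remains to show that $\Delta\le2E$. Let $W:=\norm r^2+\gamma^2\norm{z-a}^2$, so that $\norm\xi^2\le3(W+\gamma^2\norm a^2)$. For small $c_0$, inequality~\eqref{eq:a} yields $\norm a^2=\cO(\Delta/\mu+W)$. We use Lemma~\ref{lem:b}, Young's inequality, $\kappa\rho\le\chi L$ and $L\chi^2\gamma^2=c_0^2\mu$ to obtain
\[
\gamma|\ip b\xi|\le\frac L3\norm\xi^2+\cO(L\chi^2\gamma^2\norm a^2)\le LW+\cO(c_0^2\mu\norm a^2)\le LW+\cO\big(c_0^2(\Delta+LW)\big).
\]
For small $c_0$, the right side is at most $2LW+\Delta/2$. The other two terms of $V$ sum to at least $2LW$. Thus $V\ge-\Delta/2$, which proves the rate.

Finally, let $k$ be the first index with $984L(1-\gamma/4)^k\le\epsilon$, and let $K=k+1$. Then $K=\cO(\gamma^{-1}\log(2L/\epsilon))$, and the number of subproblems is
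\[
1+\sum_{j<k}T_j\le K+4(1-\gamma/4)^{-(k-1)}\le K+\frac{3936L}\epsilon.\qedhere
\]
\end{proof}

\begin{remark}
The subproblems need not be solved exactly. Suppose that those of iteration $k$ return feasible points with additive error at most $L\Omega^2\gamma_k/T_k$. This error enters only the bracket in~\eqref{eq:inner}, and it changes the constant $122$ in Proposition~\ref{prop:energy} to $123$. Both theorems therefore remain valid with slightly larger numerical constants.
\end{remark}

\section{Conclusion and future works}\label{sec:conclusion}

We have shown that retraction-convex composite problems can be solved with $\cO(1/\sqrt\epsilon)$ gradients and $\cO(1/\epsilon)$ conditional gradient subproblems. This improves the rate of~\cite[Theorem~4.4]{CF} from $\cO(1/k)$ to $\cO(1/k^2)$ in the number of gradients, for the same class of retractions, feasible sets and objectives. Under quadratic growth, the same algorithm converges at an accelerated linear rate.

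Unlike the bound in~\cite{CF}, our gradient bounds depend on $\sigma$, $\kappa$ and $\rho$, and we do not claim that this dependence is optimal. Determining the correct dependence is a natural next step. It would also be useful to estimate $L$, and the parameters of Theorem~\ref{thm:growth}, during the iterations. As in~\cite{CF,WS}, the subproblem~\eqref{eq:sub} may be nonconvex, and we count it as a single operation. Our results are theoretical, and the practical gain on problems with expensive gradients remains to be tested.

\end{document}
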